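\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\eps{\varepsilon}
\def\Nsp{N_{\rm sp}}
\def\Nrd{N_{\rm rd}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bf The Cost of Large Dihedral Angles in Deep Neural Networks with Special and Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The graph of a deep neural network (DNN) with Relu activation is a polyhedron, and its dihedral angles have been proposed as a measure of smoothness.
We determine, up to an additive constant, how many nonlinear neurons are needed to approximate a fixed function on $[0,1]^d$ with all dihedral angles at least $\pi-\theta$.
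If the parameters can be set exactly, the number is $\log_2(1/\theta)+O(1)$ for every non-affine continuous target, in every dimension.
If the parameters are random values near a given point, it is $d\log_2(1/\theta)+O(1)$ for an open dense set of targets.
The corresponding numbers of faces are $\Theta(\theta^{-1})$ and $\Theta(\theta^{-d})$.
For a quadratic target, the factor $d$ is replaced by the larger of the two indices of inertia.
Both upper bounds come from constructions that flatten an arbitrary DNN by letting all its neurons share a few smoothing units.
Finally, for fixed depth $L$ and width $n$, the best $\theta$ is of order $n^{-(L-1)}$, and it is attained with $L_{2,\infty}$ normalization.

\vskip 10pt\noindent
{\bf Keywords}. Deep neural network, dihedral angle, smooth DNN, linear region, generic parameters, $L_{2,\infty}$ normalization.
\end{abstract}

\section{Introduction}

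A deep neural network (DNN) with Relu activation computes a piecewise linear function, so its graph is a polyhedron.
Such functions approximate every continuous function on a cube~\cite{LLPS}, and the number of faces can grow exponentially with the depth~\cite{MPCB,Tel}.
Much less is known about the angles at which the faces meet.
Yu and Gao~\cite{YG} proposed to regard a DNN as smooth when the dihedral angles between adjacent faces are close to $\pi$.
They bounded these angles in terms of the $L_{2,\infty}$ norm of the weight matrices, assuming that the trained parameters are random values near a minimum of the loss.

In this paper, we ask what this smoothness costs, and whether the randomness assumption changes the cost.
Call a DNN {\em $\theta$-flat} if all its dihedral angles are at least $\pi-\theta$.
We fix a target on $[0,1]^d$ and a small accuracy, and we count the neurons that can switch on the cube, since the others only carry affine signals.
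There are three results.
(1) With exactly chosen parameters, a $\theta$-flat approximation of a non-affine target needs $\log_2(1/\theta)+O(1)$ such neurons, whatever $d$ is.
(2) With random parameters, it needs $d\log_2(1/\theta)+O(1)$ for every target with a strict interior local extremum.
Thus halving $\theta$ costs one neuron in the first case and $d$ neurons in the second.
Between the two thresholds, flat approximations exist but their parameters have measure zero.
(3) For fixed depth $L$ and width $n$, the best $\theta$ has order $n^{-(L-1)}$, with or without normalization.
We now describe these results and the work related to them.

The bound of~\cite{YG} is close to $\pi$ when $c^Ln^{(L-2)/2}$ is small, where $c$ bounds the $L_{2,\infty}$ norms.
The Lipschitz constant is at most $c^Ln^{(L-1)/2}$, so for a fixed target this bound certifies $\theta$-flatness only when the width is at least a power of $1/\theta$.
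One can do better with Yarotsky's network for $t^2$~\cite{Yar}.
Using it to round each of $N$ Relu functions multiplies the size by about $\log(1/\theta)$.
We show that a single such unit can serve the whole network, at the total cost $O(N)+\log_2(P/\theta)$, where $P$ is the path norm.
Each crease is rounded inside a wedge that closes up where two creases meet, so the unit is never needed twice at one input.
The unit is used in homogeneous form, in the spirit of the polyhedral approximation of cones by Ben-Tal and Nemirovski~\cite{BN}.

For almost all parameters, the zero sets of the neurons are in general position~\cite{HR,GL,Mas}.
This has been used to study the adjacency graph of the linear regions~\cite{GB}.
Differences of gradients between adjacent regions were studied layer by layer in~\cite{KK}, and under limits of networks in~\cite{Lin}.
We know of no earlier work on the size needed to make all these differences small.
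We observe that general position forces the gradients of a flat DNN to fill a $d$-dimensional ball densely, after which the usual count of regions gives the lower bound in (2).
The matching construction is the main work of the paper.
It shares exactly $d$ units among the neurons of an arbitrary deep network, and it remains flat under every small perturbation of the parameters.

For (3), we use the version of Yarotsky's network with many teeth per layer, as in~\cite{LSYZ}, and check that it is stable and compatible with the normalization.

Section~\ref{sec-2} contains the definitions, and Section~\ref{sec-3} the lower bounds.
The two constructions are given in Sections~\ref{sec-4} and~\ref{sec-5}.
Results (1) and (2) and the case of quadratic targets are proved in Section~\ref{sec-6}, and result (3) in Section~\ref{sec-7}.

\section{Flat DNNs}
\label{sec-2}

\subsection{DNN and Relu circuit}
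Let $\Omega=[0,1]^d$ and $\sigma(t)=t_+=\max(t,0)$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $\Omega$.
A DNN of depth $L$ is given by
$$x_0=x,\qquad x_l=\sigma(W_lx_{l-1}+b_l)\quad(1\le l<L),\qquad \F(x)=W_Lx_{L-1}+b_L\in\R .$$
It is {\em $L_{2,\infty}$ normalized with bound $c$} if every row of every $W_l$ has norm at most $c$.
A hidden neuron is {\em switching} if its input vanishes somewhere on $\Omega$.
The {\em size} $\nu(\F)$ is the number of switching neurons.

It is convenient to allow skip connections. A {\em circuit} with $N\ge1$ gates is given by
\begin{equation}
\label{eq-circ}
z_v=w_v\cdot x+b_v+\sum_{u<v}a_{vu}h_u\quad(v\le N+1),\qquad h_v=\sigma(z_v)\quad(v\le N),\qquad \F=z_{N+1}.
\end{equation}
Every DNN is a circuit.
Conversely, a circuit with $N$ gates is computed on $\Omega$ by a DNN of size at most $N$.
Put one gate in each layer, and carry each value $y$ that is needed later by a neuron $\sigma(y+M)$ with $M$ large.
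These carrying neurons remain strictly active under small changes of the parameters.
An absolute value, a maximum $\max(a,b)=b+\sigma(a-b)$, and a minimum $\min(a,b)=a-\sigma(a-b)$ each cost one gate.

Set $P_v=|w_v|+\sum_{u<v}|a_{vu}|P_u$. The {\em path norm} of $\F$ is $P_{N+1}$.
It does not depend on the biases.
For a normalized DNN of width $n$, it is at most $c^Ln^{(L-1)/2}$ by the Cauchy--Schwarz inequality.

\subsection{Graph of DNN and dihedral angles}
For a {\em pattern} $s\in\{0,1\}^N$, replace $h_v=\sigma(z_v)$ by $h_v=s_vz_v$ in \eqref{eq-circ}.
This gives affine functions $z_v^s$.
The pattern is {\em admissible at $x$} if $(2s_v-1)z_v(x)\ge0$ for all $v\le N$, and then $z_v^s(x)=z_v(x)$ for all $v$.
By induction on $v$, the points where $s$ is admissible form the convex {\em cell}
$$R_s=\{x\in\Omega:(2s_v-1)z_v^s(x)\ge0\hbox{ for all }v\le N\}.$$
The vectors $\nabla z_v^s$ with $s$ admissible at $x$ are the {\em formal gradients} of $z_v$ at $x$.
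They are the outputs of backpropagation when $\sigma'(0)$ may be $0$ or $1$ at each gate; compare~\cite{BP}.
The set of formal gradients of $\F$ is denoted by $D\F(x)$.
Carrying neurons do not change this set.

As in~\cite{YG}, a {\em face} is the part of the graph over a maximal connected open set on which $\F$ is affine.
Two faces are {\em adjacent} if the closures of these sets meet in dimension $d-1$.
Every face contains the graph over the interior of a full-dimensional cell, and $s_v$ is forced when $v$ is not switching.
Hence a DNN has at most $2^{\nu(\F)}$ faces.
The gradient of every face at $x$ belongs to $D\F(x)$.

Let $\angle(g,g')$ be the angle between $(-g,1)$ and $(-g',1)$.
Adjacent faces with gradients $g,g'$ have dihedral angle $\pi-\angle(g,g')$.
We use three elementary facts about central projection to the sphere.
First, $\angle(g,g')\le|g-g'|$.
Second, if $|g|\le R$ and $\angle(g,g')$ is small enough in terms of $R$, then $|g-g'|\le C_R\angle(g,g')$.
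Third, open and closed balls of radius less than $\pi/2$ for the metric $\angle$ are convex subsets of $\R^d$, since they are sections of convex cones.

\begin{define}
Let $f\in C(\Omega)$ and $\eps,\theta>0$.
A DNN $\G$ is a {\em solution} if it is $\theta$-flat and $\|\G-f\|<\eps$.
The cost with special parameters, $\Nsp(f,\eps,\theta)$, is the least size of a solution.
The cost with random parameters, $\Nrd(f,\eps,\theta)$, is the least $N$ such that, for some depth and widths, the parameters of the solutions of size at most $N$ do not form a Lebesgue null set.
\end{define}

If the parameters have a probability density, as we understand Assumption 3.1 of~\cite{YG}, then a solution of size less than $\Nrd$ occurs with probability zero.

\subsection{Perturbation of the parameters}
A perturbation can open up a lower-dimensional cell into a thin face. This is why flatness alone is not stable, and why we need the formal gradients.

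\begin{lemma}
\label{l-stable}
If $\diam D\F(x)<\theta$ for all $x\in\Omega$, then every DNN with the same architecture as $\F$ and sufficiently close parameters is $\theta$-flat.
\end{lemma}
\begin{proof}
Otherwise there are parameters $\Theta_j$ tending to those of $\F$, points $x_j$, and two patterns admissible at $x_j$ for $\Theta_j$ whose gradients differ by more than $\theta$.
Along a subsequence, the patterns are fixed and $x_j\to x$.
Both patterns are then admissible at $x$ for $\F$, and their gradients differ by at least $\theta$, a contradiction.
\end{proof}

Let $Z(x)=\{v\le N:z_v(x)=0\}$. The {\em order} of a circuit is $\max_{x\in\Omega}|Z(x)|$.
A circuit is {\em generic} if the vectors $\nabla z_v^s$, $v\in Z(x)$, are linearly independent whenever $s$ is admissible at $x$.
A generic circuit has order at most $d$, and the set where $|Z(x)|\ge2$ lies in finitely many affine subspaces of codimension two.
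The next lemma is a form of the general position results in~\cite{HR,GL,Mas}.

\begin{lemma}
\label{l-generic}
For any weights, the circuit is generic for all biases outside a finite union of hyperplanes.
\end{lemma}
\begin{proof}
The vectors $\nabla z_v^s$ do not depend on the biases.
For each $s$ and each set $Z$ for which they are dependent, fix a nontrivial relation $\sum_{v\in Z}\mu_v\nabla z_v^s=0$.
Then $\sum\mu_vz_v^s$ is constant in $x$ and linear in the biases.
If $v$ is the last index with $\mu_v\ne0$, the coefficient of $b_v$ is $\mu_v$.
So outside a hyperplane the constant is nonzero, and the $z_v^s$, $v\in Z$, have no common zero.
\end{proof}

\section{Lower bounds for the size of flat DNNs}
\label{sec-3}
In this section, we show that a flat approximation must have many different gradients.

\begin{define}
The function $f$ has a {\em $k$-dimensional peak} if there are Euclidean coordinates $x=(u,y)\in\R^k\times\R^{d-k}$, a disc $\{|u|\le\rho,\ y=0\}$ in the interior of $\Omega$, and an affine function $\ell$ such that one of the functions $f_0=\pm(f-\ell)$ satisfies
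$f_0(0,0)>\max_{|u|=\rho}f_0(u,0)$.
\end{define}

A non-affine continuous function has a one-dimensional peak, since it differs at the midpoint of some interior segment from its mean at the ends.
A strict interior local extremum gives a $d$-dimensional peak.
Having a $d$-dimensional peak is an open condition in $C(\Omega)$.
It is also dense, since one can add a small narrow bump.

\begin{lemma}
\label{l-peak}
Let $f$ have a $k$-dimensional peak. There are $\eps_0,R>0$ and a ball $\mathbb B\subset\R^k$ with the following property.
For every DNN $\G$ with $\|\G-f\|<\eps_0$ and every $p\in\mathbb B$, there are an interior point $x$ and a convex combination $\bar g$ of the gradients of the faces at $x$ such that $|\bar g|\le R$ and the $u$-component of $\bar g$ is $p$.
\end{lemma}
\begin{proof}
Subtracting $\ell$ and changing the sign only translates and reflects the gradients, so assume $f=f_0$.
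Choose $\tau,\eps_0>0$ such that $U=\{|u|\le\rho,|y|\le\tau\}$ is in the interior of $\Omega$ and $f(0)\ge f+4\eps_0$ on the part $|u|=\rho$ of $\partial U$.
For large $M$, we have $f(0)\ge f-M|y|^2+4\eps_0$ on all of $\partial U$.
If $|p|\le\eps_0/\rho$, then $\G-p\cdot u-M|y|^2$ is larger at $0$ than on $\partial U$.
So it has a local maximum at an interior point $x=(u,y)$ of $U$.

Put $\bar g=(p,2My)$.
If $\bar g$ were outside the convex hull of the gradients $g$ of the faces at $x$, there would be a direction $e$ with $g\cdot e>\bar g\cdot e$ for all of them.
The derivative of $\G$ in the direction $e$ is one of the numbers $g\cdot e$, which contradicts maximality.
\end{proof}

\begin{lemma}
\label{l-cube}
If $\G$ is generic and $\theta$-flat and $x$ is an interior point, then $\angle(g,g')\le d\theta$ for all $g,g'\in D\G(x)$.
\end{lemma}
\begin{proof}
Let $s$ be admissible at $x$.
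Near $x$, the cell $R_s$ is cut out by $|Z(x)|\le d$ independent linear inequalities.
So it has dimension $d$, and $R_s\cap\{z_v^s=0\}$ has dimension $d-1$ for every $v\in Z(x)$.
On this last set, the pattern obtained by changing $s_v$ is also admissible.
The two cells therefore have equal gradients or belong to adjacent faces.
Any two patterns admissible at $x$ are joined by at most $d$ such changes.
\end{proof}

\begin{theorem}
\label{th-lower}
Let $f$ have a $k$-dimensional peak, $k\ge1$. There are $\eps_0,\alpha>0$, depending only on $f$, such that every solution $\G$ with $\eps\le\eps_0$ and $\theta\le\alpha$ has the following properties.

(1) $\G$ has at least $\alpha/\theta$ faces.

(2) If $\G$ has depth $L$ and width $n$, then $(n+1)^{L-1}\ge\alpha/\theta$.

(3) If $\G$ is generic, it has at least $\alpha/\theta^k$ faces.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l-peak} to two fixed distinct points of $\mathbb B$.
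The resulting vectors are bounded and a fixed distance apart, so $\angle(\bar g,\bar g')\ge2\alpha$ for some $\alpha\in(0,\pi/2)$ depending only on $f$.
Let $g_0$ be the gradient of any face.
Some face has a gradient $g_1$ with $\angle(g_0,g_1)\ge\alpha$.
Otherwise, by convexity, both $\bar g$ and $\bar g'$ would be at angle less than $\alpha$ from $g_0$.

Join the regions of these two faces by a segment in general position with respect to the cells.
It passes through a chain of adjacent faces, along which $\angle(g_0,\cdot)$ changes by at most $\theta$ at each step.
So the chain contains at least $\alpha/\theta$ different faces, which proves (1).
Each hidden layer cuts an interval on which the earlier layers are affine into at most $n+1$ intervals with a fixed pattern. This proves (2).

For (3), decrease $\alpha$ if necessary.
By Lemma~\ref{l-cube} and convexity, each $\bar g$ of Lemma~\ref{l-peak} is within angle $d\theta$ of the gradient $g$ of a face.
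Since $|\bar g|\le R$, we get $|\bar g-g|\le C_Rd\theta$.
Thus $\mathbb B$ is covered by balls of radius $C_Rd\theta$, one for each face. Comparing volumes gives (3).
\end{proof}

\section{Flattening a DNN with special parameters}
\label{sec-4}

\subsection{The smoothing unit}
Let $T(t)=2t-4\sigma(t-\frac12)$, let $T^j$ be its $j$-th iterate, and put
$$Q_r(t)=t-\sum_{j=1}^r4^{-j}T^j(t),\qquad t\in\R .$$
This is a circuit with the $r$ gates $\sigma(T^{j-1}(t)-\frac12)$.
Yarotsky~\cite[proof of Proposition 2]{Yar} showed that, on $[0,1]$, $Q_r$ is the piecewise linear interpolant of $t^2$ at the multiples of $2^{-r}$.
In particular, $t^2\le Q_r(t)\le t$ there.

\begin{lemma}
\label{l-unit}
The formal gradients of $Q_r$ at $t$ are its one-sided derivatives.
They lie in $(0,2)$, and for $t\in[0,1]$ they are within $2^{-r}$ of $2t$.
\end{lemma}
\begin{proof}
If $T^{j-1}(t)=\frac12$, the later iterates are $1,0,0,\ldots$.
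So at most one gate has zero input at $t$, and this input has nonzero slope. This proves the first claim.
If $t\le0$ or $t\ge1$, no input vanishes, since $T^j(t)\le0$ for $j\ge1$.
Hence the first and last pieces continue affinely outside $[0,1]$.
Finally, the slope on a piece $[a,a+2^{-r}]$ is $2a+2^{-r}$.
\end{proof}

Replace the input $t$ by $a$ and the constant $\frac12$ by $b/2$.
This gives a circuit $\Psi_r(a,b)$ with $r$ gates such that $\Psi_r(a,b)=bQ_r(a/b)$ for $b>0$ and $\Psi_r(0,0)=0$.

\subsection{One unit for the whole network}

\begin{theorem}
\label{th-special}
Let $\F$ be a circuit with $N$ gates and path norm at most $P$.
For all $\eps>0$ and $0<\theta<P$, there is a $\theta$-flat DNN $\G$ with $\|\G-\F\|<\eps$ and
$$\nu(\G)\le 7N+5+\log_2(P/\theta).$$
\end{theorem}
\begin{proof}
By Lemma~\ref{l-generic}, after an arbitrarily small change of the biases we may assume that $\F$ is generic.
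Let $t(x)$ be the second smallest of the numbers $|z_1(x)|,\ldots,|z_N(x)|,1,1$.
The set $\{t=0\}$ has codimension at least two.
Let $r=\lceil\log_2(P/\theta)\rceil$ and let $\kappa>0$ be small.
The constants in $O(\kappa)$ depend only on $\F$.

We first make the network measure its own creases. Put
$$e_v=(\kappa t-|z_v|)_+,\qquad e_v'=(2\kappa t-|z_v|)_+-e_v .$$
Then $0\le e_v\le e_v'\le\kappa t$, and $e_v'=\kappa t$ wherever $e_v>0$.
Let $\F[e]$ be the output of a new copy of \eqref{eq-circ} in which $e_v$ is added to the output of gate $v$, for every $v$.
Here the $e_v$ are computed from the original copy.
Define $\F[e']$ likewise, and set
$$A=\F[e]-\F,\qquad B=\F[e']-\F .$$

Consider the open wedge $V_v=\{|z_v|<3\kappa t\}$, with $3\kappa<1$.
In $V_v$ we have $|z_u|\ge t>0$ for all $u\ne v$.
So the wedges are disjoint, and in $V_v$ only gate $v$ receives an addition.
The addition changes each later $z_u$ by $O(\kappa)t$, which for small $\kappa$ does not change its sign.
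Therefore, on each connected component of $V_v$, the function $z_v$ is affine and
\begin{equation}
\label{eq-wedge}
\F=\ell+\lambda\sigma(z_v),\qquad A=\lambda e_v,\qquad B=\lambda e_v'
\end{equation}
for an affine function $\ell$ and a constant $\lambda$.
The constant $\lambda$ is the sum of the weights of the active paths from $v$ to the output, so $|\lambda\nabla z_v|\le P$.
Outside the wedges, $A=B=0$.

In particular $|A|\le|B|$ everywhere, so $Y=\frac14\Psi_r(|A|,|B|)$ lies in $[0,|A|]$. Define
$$\G=\F+\max(-Y,\min(A,Y))=\F+{\rm sign}(A)\,Y .$$
Then $\|\G-\F\|=O(\kappa)$. By \eqref{eq-wedge}, on a component of $V_v$ we have
$$\G=\ell+\lambda\kappa t\,\phi\Big(\frac{z_v}{\kappa t}\Big),\qquad \phi(y)=\sigma(y)+\tfrac14Q_r\big((1-|y|)_+\big).$$
By Lemma~\ref{l-unit}, the one-sided derivatives of $\phi$ are within $2^{-r-2}$ of the derivative of the $C^1$ function $\sigma(y)+\frac14(1-|y|)_+^2$.
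With $y=z_v/(\kappa t)$, the gradient of $\G$ on a linear piece is
$$\nabla\ell+\lambda\phi'(y)\nabla z_v+\lambda\kappa\big(\phi(y)-y\phi'(y)\big)\nabla t .$$
The last term is $O(\kappa)$, because $\phi-y\phi'$ is bounded on $[-1,1]$ and vanishes outside it.
So at any point of a wedge, the gradients of the faces differ by at most $2^{-r-1}P+O(\kappa)$, which is less than $\theta$ for small $\kappa$.
Near a point with $t>0$ that lies in no wedge, $\G$ equals $\F$ and is affine.
The common boundary of two adjacent faces contains a point with $t>0$. Hence $\G$ is $\theta$-flat.

It remains to count the gates.
The three copies of $\F$ use $3N$, and $|z_v|=2h_v-z_v$ is free.
Keeping the two smallest values in one pass computes $t$ with $2N$ gates.
The functions $e_v,e_v'$ use $2N$, and the formula for $\G$ uses $r+4$.
\end{proof}

\section{Flattening a DNN with random parameters}
\label{sec-5}
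The network of Theorem~\ref{th-special} may keep conical points on $\{t=0\}$, which dihedral angles do not detect.
By Lemma~\ref{l-cube}, random parameters rule this out, so several gates must be rounded at the same input.
In this section, we show that $k$ units suffice for a circuit of order $k$.

\subsection{Assigning gates to units}
The assignment has to be computed by the network itself, so it must depend continuously on the input.
It must also respect the order of the gates, since rounding one gate changes the inputs of later ones.
In the next lemma, $\pi_{v,i}$ is a penalty for letting gate $v$ use unit $i$.

\begin{lemma}
\label{l-route}
Let $\F$ have $N$ gates and order at most $k$, where $k\ge1$.
There are $\delta>0$ and functions $\pi_{v,i}\ge0$, for $1\le v\le N$ and $1\le i\le k$, computed together by $O(kN)$ gates, such that at every point of $\Omega$:

(1) if $|z_v|\le\delta$, then $\pi_{v,i}=0$ for some $i$;

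(2) if $u<v$, $\pi_{u,j}<1$ and $\pi_{v,i}<1$, then $j<i$.
\end{lemma}
\begin{proof}
By compactness, there is $\delta>0$ such that at every point at most $k$ gates have $|z_v|<3\delta$.
Put
$$\omega_v=\min\big(1,(3-|z_v|/\delta)_+\big),\qquad p_v=\tfrac12+\sum_{u<v}\omega_u,\qquad\gamma=\frac{k}{k+1},$$
$$\pi_{v,i}=\big(|z_v|/\delta-1\big)_++(k+1)\big(2|p_v-i\gamma|-\gamma\big)_+ .$$
Note that $\sum_v\omega_v\le k$.

If $|z_v|\le\delta$, then $\omega_v=1$ and $p_v\in[\frac12,k-\frac12]$.
The points $i\gamma$, $0\le i\le k+1$, divide $[0,k]$ into steps of length $\gamma$.
One of them is within $\gamma/2<\frac12$ of $p_v$, and it cannot be an endpoint. This proves (1).

If $\pi_{v,i}<1$, then $\omega_v=1$ and $2|p_v-i\gamma|<\gamma+\frac1{k+1}=1$.
In the situation of (2), we therefore have $j\gamma<p_u+\frac12\le p_v-\frac12<i\gamma$.
\end{proof}

\subsection{A stable construction}

\begin{theorem}
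\label{th-random}
Let $\F$ be a circuit with $N$ gates, path norm at most $P$, and order at most $k$, where $k\ge1$.
For all $\eps>0$ and $0<\theta<P$, there are an architecture and a nonempty open set of parameters on which every DNN $\G$ is $\theta$-flat, satisfies $\|\G-\F\|<\eps$, and has
$$\nu(\G)\le CkN+k\log_2(P/\theta),$$
where $C$ is an absolute constant. For $k=d$, no assumption on the order is needed.
\end{theorem}
\begin{proof}
The last sentence follows from the rest by Lemma~\ref{l-generic}.
By Lemma~\ref{l-stable}, it suffices to construct one circuit $\G$ with the stated number of gates, $\|\G-\F\|<\eps$, and $\diam D\G(x)<\theta$ for all $x$.

Fix $\delta$ and $\pi_{v,i}$ from Lemma~\ref{l-route}.
Let $r=\lceil\log_2(4(N+1)P/\theta)\rceil$ and let $\kappa>0$ be small.
The constants in $O(\kappa)$ depend only on $\F$, $k$ and $\delta$.
In particular, all formal gradients of $\kappa\pi_{v,i}$ are $O(\kappa)$.

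{\em Step 1: the function to be computed.} Put
$$\chi(z)=\kappa\,Q_r\Big(\frac{z+\kappa}{2\kappa}\Big),\qquad\beta(z)=\min\Big(1,\Big(\frac{z+\kappa}{2\kappa}\Big)_+\Big).$$
By Lemma~\ref{l-unit}, the formal gradients of $\chi$ lie in $(0,1)$, and for $|z|\le\kappa$ they are within $2^{-r}$ of $\beta(z)$.
We have $\chi=\sigma$ at $\pm\kappa$, and therefore
\begin{equation}
\label{eq-chi}
\chi(z)>\sigma(z)\ \hbox{ for }|z|<\kappa,\qquad \chi(z)<\sigma(z)\ \hbox{ for }|z|>\kappa .
\end{equation}
Replace $\sigma$ by $\tilde\sigma=\max(\sigma,\chi)$ in every gate of \eqref{eq-circ}, and call the resulting values $\tilde z_v$.
Then $\tilde z_v=z_v+O(\kappa)$.
Take $\kappa$ so small that $\|\tilde z_{N+1}-\F\|<\eps$ and that $|\tilde z_v|\le\kappa$ implies $|z_v|\le\delta$.

{\em Step 2: the circuit.}
We run $k+1$ copies of $\F$, with one unit between consecutive copies. For $i=1,\ldots,k+1$ in turn, define
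\begin{align}
z_v^{(i)}&=w_v\cdot x+b_v+\sum_{u<v}a_{vu}h_u^{(i)},\notag\\
h_v^{(i)}&=\max\Big\{\sigma\big(z_v^{(i)}\big),\ \max_{j<i}\big(\chi(y_j)-4\kappa\pi_{v,j}\big)\Big\},\label{eq-h}\\
y_i&=\max_{v\le N}\Big\{\min\big(z_v^{(i)},2\kappa\big)-4\kappa\pi_{v,i}\Big\}\qquad(i\le k),\label{eq-y}
\end{align}
where the inner maximum in \eqref{eq-h} is omitted for $i=1$. The output is $\G=z_{N+1}^{(k+1)}$.
The inner maximum is updated with one gate from each copy to the next, and $\chi$ is evaluated only $k$ times.
So there are $O(kN)+kr\le CkN+k\log_2(P/\theta)$ gates.

{\em Step 3: values and formal gradients.}
Fix $x\in\Omega$. Define vectors
$$\xi_v=w_v+\sum_{u<v}a_{vu}\beta(\tilde z_u)\xi_u ,$$
so that $|\xi_v|\le P_v$.
Call a gate $u$ {\em critical} if $|\tilde z_u|\le\kappa$.
Call a pair $(v,i)$ {\em ready} if every critical $u<v$ has $\pi_{u,j}=0$ for some $j<i$.
By Lemma~\ref{l-route}(1), the pair $(N+1,k+1)$ is ready.
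By both parts of that lemma, $(v,i)$ is ready whenever $\pi_{v,i}<1$.

We claim that if $(v,i)$ is ready, then $z_v^{(i)}=\tilde z_v$ and every formal gradient $g$ of $z_v^{(i)}$ satisfies
\begin{equation}
\label{eq-claim}
|g-\xi_v|\le v2^{-r}P_v+O(\kappa).
\end{equation}
We use induction on $v$, for all $i$ at once. The case $v=1$ is clear.
Note that a formal gradient of a maximum or minimum is a formal gradient of an argument that attains it.

Let $(v,i)$ be ready and $u<v$. Then $(u,i)$ is ready, so $z_u^{(i)}=\tilde z_u$.
Consider the terms $c_j=\chi(y_j)-4\kappa\pi_{u,j}$, $j<i$, in the definition of $h_u^{(i)}$.
Since $y_j\le2\kappa$, we have $\chi(y_j)<2\kappa$.
If $\pi_{u,j}\ge1$, then $c_j<0$, and this term does not attain the maximum.
If $\pi_{u,j}<1$, then $(u,j)$ is ready and $z_u^{(j)}=\tilde z_u$.
Moreover, by Lemma~\ref{l-route}(2), every other gate has penalty at least $1$ for unit $j$, so its term in \eqref{eq-y} is at most $-2\kappa$. Thus
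\begin{equation}
\label{eq-yb}
y_j\le\max(\tilde z_u,-2\kappa)\qquad\hbox{whenever }\pi_{u,j}<1 .
\end{equation}

Case 1: $u$ is not critical.
By \eqref{eq-chi}, \eqref{eq-yb} and the monotonicity of $\chi$, every $c_j$ is strictly less than $\sigma(\tilde z_u)$.
So $h_u^{(i)}=\tilde\sigma(\tilde z_u)$, and its formal gradients are $\beta(\tilde z_u)$ times those of $z_u^{(i)}$.

Case 2: $u$ is critical.
By \eqref{eq-yb}, $c_j<\chi(\tilde z_u)$ when $0<\pi_{u,j}<1$.
If $\pi_{u,j}=0$, the maximum in \eqref{eq-y} is attained only by gate $u$, and the minimum in that term only by $z_u^{(j)}$.
Hence $y_j=\tilde z_u$ and $c_j=\chi(\tilde z_u)$.
Such a $j<i$ exists because $(v,i)$ is ready.
So again $h_u^{(i)}=\tilde\sigma(\tilde z_u)$.
This value is attained only by the terms with $\pi_{u,j}=0$, and also by $\sigma(z_u^{(i)})$ when $|\tilde z_u|=\kappa$.

In both cases, every formal gradient of $h_u^{(i)}$ has the form $\beta'g'+O(\kappa)$.
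Here $\beta'\in[0,1]$, $|\beta'-\beta(\tilde z_u)|\le2^{-r}$, and $g'$ is a formal gradient of $z_u^{(j)}$ for some ready pair $(u,j)$.
By the induction hypothesis, it is within $(u+1)2^{-r}P_u+O(\kappa)$ of $\beta(\tilde z_u)\xi_u$.
Multiplying by $a_{vu}$ and summing over $u<v$ proves the claim.

Apply the claim to $(N+1,k+1)$. We obtain $\G=\tilde z_{N+1}$, and \eqref{eq-claim} gives
$$\diam D\G(x)\le2(N+1)2^{-r}P+O(\kappa)\le\theta/2+O(\kappa)$$
uniformly in $x$. For small $\kappa$, this is less than $\theta$.
\end{proof}

\begin{remark}
For a normalized DNN, one can take $P=c^Ln^{(L-1)/2}$ in Theorems~\ref{th-special} and~\ref{th-random}, so a large norm adds only logarithmically to the size.
The sizes do not depend on $\eps$.
Hence $\G$ can keep the sign of $\F$ on any compact set where $\F\ne0$, including memorized noisy labels and adversarial examples.
Large dihedral angles alone therefore exclude neither over-fitting nor a small robust radius.
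\end{remark}

\section{The cost of large dihedral angles}
\label{sec-6}
In this section, we combine the upper and lower bounds. We first show that a product of two affine functions can be approximated without any crossing creases.

\begin{lemma}
\label{l-prod}
For affine functions $p,q$, the product $pq$ is a uniform limit on $\Omega$ of circuits of order at most one.
\end{lemma}
\begin{proof}
Adding constants to $p$ and $q$ changes $pq$ by an affine function, so assume $1\le p,q\le M$.
For $h>0$, let $\mu=h/(2M)$ and
$$S=\frac h\mu\sum_{j=1}^{\lceil M/h\rceil}\big[\sigma(q+\mu p-jh)-\sigma(q-jh)\big].$$
The contribution of the index $j$ is $hp$ if $q\ge jh$, is $0$ if $q\le jh-h/2$, and always lies in $[0,hp]$.
Hence $|S-pq|\le hM$.
The inputs of its two gates vanish only when $q\in[jh-h/2,jh)$ and when $q=jh$, respectively.
All these conditions are mutually exclusive.
\end{proof}

\begin{theorem}
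\label{th-main}
Let $f\in C(\Omega)$ be non-affine. There is $\eps_0>0$ such that the following hold for every fixed $\eps\le\eps_0$ as $\theta\to0$.

(1) $\Nsp(f,\eps,\theta)=\log_2(1/\theta)+O(1)$.

(2) If $f$ has a $d$-dimensional peak, then $\Nrd(f,\eps,\theta)=d\log_2(1/\theta)+O(1)$.

(3) If $f$ is a quadratic polynomial whose Hessian has $k_+$ positive and $k_-$ negative eigenvalues, then
$\Nrd(f,\eps,\theta)=\max(k_+,k_-)\log_2(1/\theta)+O(1)$.

\noindent The upper bounds in (2) and (3) hold on open sets of parameters.
If $f$ is itself a DNN, the terms $O(1)$ in (1) and (2) are independent of $\eps$.
\end{theorem}
\begin{proof}
Choose a DNN $\F$ with $\|\F-f\|<\eps/2$~\cite{LLPS}, taking $\F=f$ if possible.
Theorems~\ref{th-special} and~\ref{th-random} give the upper bounds in (1) and (2).

For (3), let $k=\max(k_+,k_-)$.
Diagonalize the quadratic part and pair positive with negative squares by $a^2-b^2=(a-b)(a+b)$.
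This writes $f$ as an affine function plus $k$ products of affine functions.
By Lemma~\ref{l-prod}, $\F$ can be chosen as a circuit of order at most $k$, and Theorem~\ref{th-random} gives the upper bound.
Also, $f$ has a $k$-dimensional peak along a subspace on which the Hessian is definite.

A DNN has at most $2^\nu$ faces.
By Lemma~\ref{l-generic} and Fubini's theorem, a set of parameters that is not null contains a generic point.
So all three lower bounds follow from Theorem~\ref{th-lower}, whose constants do not depend on $\eps$.
\end{proof}

For example, with random parameters, halving $\theta$ costs two neurons for $x_1^2+x_2^2$ and one neuron for $x_1^2-x_2^2$.
Thus the factor is not the rank of the Hessian.

\begin{cor}
Let $f$ have a $d$-dimensional peak and let $\eps\le\eps_0$.
The least number of faces of a solution is $\Theta(\theta^{-1})$, and the least number of faces of a generic solution is $\Theta(\theta^{-d})$.
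\end{cor}
\begin{proof}
The lower bounds are in Theorem~\ref{th-lower}.
The upper bounds follow from Theorem~\ref{th-main} and the bound $2^\nu$, since every nonempty open set of parameters contains a generic point.
\end{proof}

\section{Dihedral angles of DNN with $L_{2,\infty}$ normalization}
\label{sec-7}
In this section, we fix the depth and let the width grow.
For a non-constant target and small $\eps$, the Lipschitz bound $c^Ln^{(L-1)/2}$ of a solution cannot tend to zero.
So the strongest normalization one can ask for is that it stays bounded.

\begin{theorem}
\label{th-depth}
Let $f\in C(\Omega)$ be non-affine, $\eps\le\eps_0$, and $L\ge2$. There is $C=C(f,\eps,L)$ such that the following hold for DNNs of depth $L$ and sufficiently large width $n$.

(1) There is no solution with $\theta=C^{-1}n^{-(L-1)}$.

(2) For $\theta=Cn^{-(L-1)}$, there is a nonempty open set of solutions that are $L_{2,\infty}$ normalized with $c^Ln^{(L-1)/2}\le C$.
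\end{theorem}
\begin{proof}
Part (1) follows from Theorem~\ref{th-lower}(2).

For (2), let $\psi(t)$ be $0$ for $t\le0$, $t^2$ on $[0,1]$, and $2t-1$ for $t\ge1$.
Networks with one hidden layer and a continuous non-polynomial activation are dense in $C(\Omega)$~\cite{LLPS}.
So $f$ is within $\eps/2$ of a fixed sum $\sum_{i=1}^Ma_i\psi(w_i\cdot x+b_i)$.
Let $m=\lfloor n/(3M)\rfloor$.

Let $S$ be the sawtooth with $S(j/m)=j\bmod2$ for $0\le j\le m$, affine between these knots and constant on each side of $[0,1]$.
Let $I$ be the interpolant of $\Lambda(t)=t(1-t)$ at the same knots.
Let $J$ be the interpolant of $\psi$, equal to $\psi$ outside $[0,1]$.
Computing the interpolation error on each interval gives
$$\Lambda=I+m^{-2}\Lambda\circ S\ \hbox{ on }[0,1],\qquad \psi=J-m^{-2}\Lambda\circ S\ \hbox{ on }\R .$$
With $t_l=S^l(t)$, it follows that
$$\tilde\psi(t):=J(t)-\sum_{l=1}^{L-2}m^{-2l}I(t_l)=\psi(t)+m^{-2(L-1)}\Lambda(t_{L-1}).$$
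So $\tilde\psi$ is the interpolant of $\psi$ with mesh $m^{-(L-1)}$.
Put $\G=\sum_ia_i\tilde\psi(w_i\cdot x+b_i)$. For large $n$, $\|\G-f\|<\eps$.

We compute $\tilde\psi$ as follows.
The first layer has the gates $\sigma(t-j/m)$, $0\le j\le m$.
For $1\le l\le L-2$, layer $l+1$ has the gates $\sigma(m^{-2l}(t_l-j/m))$, $0<j<m$.
It also has $m$ carrying neurons for $m^{-2l}t_l$ and $m$ for the partial sum, and each of these two groups is read by averaging.
The $M$ copies fit in width $n$, and unused neurons get zero weights and positive biases.

The slopes of $I$, $J$ and $m^{-2}S$ change by at most $2/m$ at each knot.
Hence every weight after the first layer is $O(1/n)$.
The row norms are therefore $O(1)$ in $W_1$ and $O(n^{-1/2})$ in the other matrices.
Rescale the layers by positive factors with product one, and the biases accordingly.
This gives a common strict bound $c$ with $c^L=O(n^{-(L-1)/2})$.

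If the input of a gate of $\tilde\psi$ vanishes, then all later $t_l$ lie in $\{0,1\}$, and no later input vanishes.
As in Lemma~\ref{l-unit}, the formal gradients of $\tilde\psi$ are its one-sided derivatives, which differ by at most $2m^{-(L-1)}$.
Thus $\diam D\G(x)\le2m^{-(L-1)}\sum_i|a_i||w_i|$, and Lemma~\ref{l-stable} completes the proof.
\end{proof}

\section{Conclusion}
We have determined the cost of making all dihedral angles of a DNN at least $\pi-\theta$.
(1) With special parameters, it is $\log_2(1/\theta)+O(1)$ switching neurons in every dimension.
(2) With random parameters, it is $d\log_2(1/\theta)+O(1)$ for an open dense set of targets, and the factor $d$ becomes $\max(k_+,k_-)$ for quadratics.
(3) At fixed depth, the optimal $\theta$ has order $n^{-(L-1)}$, and neither randomness nor $L_{2,\infty}$ normalization changes this order.

Two problems are left open.
First, we do not know the factor in $\Nrd$ for every continuous target, or whether it is always an integer.
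Second, the open sets of parameters that we construct depend on $\theta$, and we give no lower bound on their size.
How many neurons are needed if flatness must survive a fixed relative error in every parameter?

\end{document}
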